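\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Accuracy limits for inexact FPP]
{Accuracy limits for finding common fixed points of inexactly evaluated firmly nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The circumcentered-reflection method (CRM) finds a fixed point of a firmly nonexpansive operator $T$ in an affine manifold $U$, and converges linearly under an error bound with constant $\omega\in(0,1)$. We ask how close to the solution set one can get, under this error bound, when the values of $T$ carry arbitrary errors of norm at most $\delta$. For the best iterate of CRM, the worst-case distance is $\delta/(1-\sqrt{1-\omega^2})$. For arbitrary methods using a number of evaluations independent of the dimension, the limiting distance is exactly $\delta/\omega$ for orthogonal projections and exactly $\delta/\omega^2$ for firmly nonexpansive operators. For convex combinations of projections onto sets with a common point, it lies between $\delta/(4\omega^2)$ and $\delta/(4\omega^2)+4\delta$. Below $\delta/\omega^2$, respectively $\delta/(4\omega^2)$, even randomized methods need a number of evaluations exponential in $\dim U$. For $\omega\le 1/20$, such a barrier of order $\delta/\omega^2$ appears already for the average of the projections onto two balls.
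\end{abstract}

\maketitle

\section{Introduction}\label{s1}

The Fixed Point Problem (FPP) asks for a point left fixed by finitely many given operators. When these are orthogonal projections onto closed convex sets, it is the Convex Feasibility Problem (CFP). By Pierra's product space construction \cite{Pie}, it is enough to consider one operator $T:\re^n\to\re^n$ together with the projection $P_U$ onto an affine manifold $U$. We write
$$
r=I-T,\qquad F=\{x\in U:T(x)=x\},\qquad d(x)=\dist(x,F),\qquad p=\dim U,
$$
and we always assume that $F\ne\emptyset$. Three nested families of operators will be compared.

\begin{Def}\label{d1}
An operator $T:\re^n\to\re^n$ belongs to
\begin{itemize}
\item[i)] $\mathcal P$ if it is the orthogonal projection onto a closed convex set;
\item[ii)] $\mathcal A$ if it is a convex combination, with positive weights, of the projections onto finitely many closed convex sets with a common point;
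\item[iii)] $\mathcal N$ if it is firmly nonexpansive, i.e., $\nr{T(x)-T(x')}^2\le\ip{T(x)-T(x')}{x-x'}$ for all $x,x'$.
\end{itemize}
\end{Def}

The Method of Alternating Projections (MAP) iterates $P_U\circ T$. The Circumcentered-Reflection Method (CRM), which originates in \cite{BBS}, forms the three points $x$, $x'=2T(x)-x$ and $2P_U(x')-x'$, and moves to the point of their affine hull equidistant from them. Its rate for CFP is studied in \cite{ABBIS}, and its sharp rate for two subspaces in \cite{Bel}. Arefidamghani, Behling, Iusem and Santos \cite{ABIS} extended CRM from $\mathcal P$ to $\mathcal N$. They proved convergence from every $x^0\in U$, and linear convergence with constant $q=\sqrt{1-\omega^2}$ under the following error bound.

\medskip
\noindent{\bf EB}: $\nr{r(x)}\ge\omega\,d(x)$ for all $x\in U$, where $\omega\in(0,1)$.
\medskip

Their model family is $\mathcal A$, which they show to be larger than $\mathcal P$. Their theorems assume exact values of $T$, while their experiments use convex combinations of projections onto ellipsoids, computed by an inner iteration with a fixed tolerance. This raises the question of how much of the theory can be kept, by CRM or by any other method, when $T$ is known only up to a fixed tolerance.

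\begin{Def}\label{d2}
Fix $\delta>0$ and $\omega\in(0,1)$, and let $\mathcal C$ be a family of operators.
\begin{itemize}
\item[i)] A {\rm $\delta$-evaluation} of $T$ is a Borel map $\widetilde T$ with $\Vert\widetilde T(z)-T(z)\Vert\le\delta$ for all $z\in\re^n$. We write $\tilde r=I-\widetilde T$.
\item[ii)] A {\rm method with $N$ evaluations} is given $U$, a point $x^0\in U$ and the numbers $\delta,\omega,R,\eps$. It evaluates $\widetilde T$ at $N$ points of $\re^n$ and then returns a point. Each of these $N+1$ points is a measurable function of the previous answers and of a random seed.
\item[iii)] The method {\rm reaches accuracy $\eps$ on $\mathcal C$} if its output $x$ satisfies $d(x)\le\eps$ with probability at least $3/4$, for every $T\in\mathcal C$ satisfying {\bf EB} and $d(x^0)\le R$, and every $\delta$-evaluation of $T$.
\item[iv)] The {\rm threshold} $\eps^*(\mathcal C)$ is the infimum of those $\eps$ which, for each $R$, can be reached on $\mathcal C$ with a number of evaluations independent of $n$, $U$ and $x^0$.
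\end{itemize}
\end{Def}

Much is known about the effect of errors on particular iterations. Summable errors are treated in \cite{Com}, and nonvanishing ones in \cite{Zas}. The estimate $\delta/(1-q)$ for a perturbed contraction is classical \cite{Ost}, and upper bounds of order $\delta/\omega^2$ follow from the same argument. CRM with projections onto outer approximations of a convex set is analyzed in \cite{AABBIS}; those errors always preserve a valid separating halfspace. In convex minimization, a trade-off between speed and error accumulation is proved in \cite{DGN}.

The lower bounds closest to ours are those of Singer and Vondr\'ak \cite{SiV} and of Li and Risteski \cite{LiR}, for minimization from inexact function values. From them we borrow the idea of hiding a random direction under the errors by concentration of measure. Here a whole vector is observed at each point, and this makes CFP easy, so that different examples are needed. We know of no earlier result determining the thresholds of Definition \ref{d2}.

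Our main result (Theorem \ref{t6}) is that
\begin{equation}\label{main}
\eps^*(\mathcal P)=\frac{\delta}{\omega},\qquad
\frac{\delta}{4\omega^2}\le\eps^*(\mathcal A)\le\frac{\delta}{4\omega^2}+4\delta,\qquad
\eps^*(\mathcal N)=\frac{\delta}{\omega^2}.
\end{equation}
In each of the three families, the worst-case accuracy of the best CRM iterate is $(1+q)\delta/\omega^2$. Thus, as $\omega\to0$, methods whose evaluation count is independent of the dimension can improve on CRM by a factor $2$ on $\mathcal N$, by a factor $8$ on $\mathcal A$, by a factor asymptotic to $2/\omega$ on $\mathcal P$, and by no more. A whole factor $\omega$ is lost as soon as two projections are averaged. The obstacle is the number of evaluations: accuracy $4\delta/\omega$ can be reached on all of $\mathcal N$ if this number may grow exponentially with $p$.

Section \ref{s2} collects the properties of operators that we need, including a linear inequality for $\mathcal A$ which is responsible for the constant $4$. Section \ref{s3} deals with CRM, and Section \ref{s4} with more accurate methods for $\mathcal A$ and $\mathcal P$. In Section \ref{s5} we construct the hard instances and prove \eqref{main}. In Section \ref{s6} we estimate the number of evaluations needed on $\mathcal N$ well below the threshold.

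\section{Some properties of the three families}\label{s2}

We use without further comment that $\ip{z-P_K(z)}{y-P_K(z)}\le0$ for $y\in K$, and that $\mathcal P\subset\mathcal A\subset\mathcal N$. The fixed points of an operator in $\mathcal A$ are the common points of the underlying sets \cite[Proposition 2.4]{ABIS}. Also, $T\in\mathcal N$ if and only if $r\in\mathcal N$. In this case $r$ is nonexpansive and, for $y\in F$ and $\gamma\in(0,1]$,
\begin{equation}\label{e1}
\ip{r(x)}{x-y}\ge\nr{r(x)}^2,\qquad
\nr{x-\gamma r(x)-y}^2\le\nr{x-y}^2-\gamma(2-\gamma)\nr{r(x)}^2.
\end{equation}

Our first proposition builds firmly nonexpansive operators from their values on a hyperplane. The symbol $\Delta$ denotes the difference between the values of a quantity at two arbitrary points.

\begin{proposition}\label{p1}
Let $g:\re^p\to\re^p$ and $h:\re^p\to\re$ satisfy $\nr{\Delta g}^2+(\Delta h)^2\le\ip{\Delta g}{\Delta u}$. Define $r(u,t)=(g(u),h(u)+t/2)$ on $\re^p\times\re$. Then $I-r\in\mathcal N$.
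\end{proposition}

\begin{proof}
With $z=(u,t)$, we have
$$
\ip{\Delta r}{\Delta z}-\nr{\Delta r}^2=\ip{\Delta g}{\Delta u}-\nr{\Delta g}^2-(\Delta h)^2+(\Delta t)^2/4\ge0. \qedhere
$$
\end{proof}

For operators in $\mathcal A$, the first inequality in \eqref{e1} improves by a factor close to $4$ if $r(x)$ is replaced on the left by a suitable average of residuals along a ray. This is the case $w=2r(x)$ of the next result.

\begin{proposition}\label{p2}
Let $T\in\mathcal A$, let $y$ be a fixed point of $T$, and let $M\ge1$ be an integer. Put $\nu_j=2j/(M(M+1))$, so that $\sum_{j=1}^M\nu_j=1$. Then, for all $x,w\in\re^n$,
\begin{equation}\label{e2}
\sum_{j=1}^M\nu_j\ip{r\Big(x+\frac Mj\,w\Big)}{x-y}\ge\frac{M}{M+1}\Big(4\ip{r(x)}{w}-\nr w^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Both sides are affine in $r$, and $y$ belongs to all the underlying sets. So we may assume that $T=P_K$ with $y\in K$. For $1\le j\le M$, let $z^j=x+(M/j)w$ and $a^j=P_K(z^j)$. Put $a^0=y$ and
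$$
b^j=jx+Mw-ja^j\qquad(0\le j\le M).
$$
Then $b^0=Mw$, and $b^j=j\,r(z^j)$ for $j\ge1$. The point $c^j=((j-1)a^{j-1}+y)/j$ lies in $K$, so that $\ip{b^j}{c^j-a^j}\le0$. Since $j(c^j-a^j)=b^j-b^{j-1}-(x-y)$, we get
$$
\ip{b^j}{x-y}\ge\ip{b^j}{b^j-b^{j-1}}\ge\tfrac12\big(\Vert b^j\Vert^2-\Vert b^{j-1}\Vert^2\big).
$$
Summation over $j$ gives
\begin{equation}\label{e3}
\sum_{j=1}^Mj\ip{r(z^j)}{x-y}\ge\frac{M^2}{2}\big(\nr{r(x+w)}^2-\nr w^2\big).
\end{equation}
Moreover, the inequality $\ip{r(x)}{P_K(x+w)-P_K(x)}\le0$ yields
$$
\ip{r(x)}{w}\le\ip{r(x)}{r(x+w)-r(x)}\le\tfrac14\nr{r(x+w)}^2.
$$
We insert this in \eqref{e3} and divide by $M(M+1)/2$.
\end{proof}

\section{Accuracy of CRM applied to FPP with inexact evaluations}\label{s3}

Let $v_U$ denote the component of a vector $v$ parallel to $U$. For $x\in U$, let $C(x,v)$ be the circumcenter of $x$, $x-2v$ and the reflection of $x-2v$ through $U$, when it exists. In particular, $C(x,0)=x$. With inexact evaluations, CRM reads $x^{k+1}=C(x^k,\tilde r(x^k))$.

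Item (i) below is the known description of a CRM step as an extrapolated projection step; see \cite{Bel} and the references there. Item (ii) is a version of \cite[Proposition 3.6]{ABIS} which requires nothing of the operator.

\begin{proposition}\label{p3}
Take $x,y\in U$ and $v\in\re^n$.
\begin{itemize}
\item[i)] If $v_U\ne0$, then $C(x,v)=x-\lambda v_U$ with $\lambda=\nr v^2/\nr{v_U}^2\ge1$, and
\begin{equation}\label{e4}
\nr{C(x,v)-y}^2=\nr{x-y}^2-\lambda\big(\nr{x-y}^2-\nr{x-v-y}^2\big).
\end{equation}
\item[ii)] If $\nr{x-v-y}\le\nr{x-y}$, then $C(x,v)$ exists, lies in $U$, and satisfies $\nr{C(x,v)-y}\le\nr{x-v-y}$.
\end{itemize}
\end{proposition}

\begin{proof}
i) The three points are $x$ and $x-2v_U\pm2(v-v_U)$. The point $x-\lambda v_U$ lies in their affine hull. It is equidistant from them exactly when $\lambda^2\nr{v_U}^2=(2-\lambda)^2\nr{v_U}^2+4\nr{v-v_U}^2$, which gives the stated $\lambda$. Since $\ip{v_U}{x-y}=\ip{v}{x-y}$, both sides of \eqref{e4} equal $\nr{x-y}^2-2\lambda\ip v{x-y}+\lambda\nr v^2$.

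ii) The case $v=0$ is clear. Otherwise the hypothesis gives $2\ip{v_U}{x-y}\ge\nr v^2>0$. Hence $v_U\ne0$, and we use \eqref{e4} with $\lambda\ge1$.
\end{proof}

We can now determine the worst-case accuracy of CRM.

\begin{Thm}\label{t1}
Let $\eps_C=\delta/(1-q)=(1+q)\delta/\omega^2$.
\begin{itemize}
\item[i)] Let $T\in\mathcal N$ satisfy {\bf EB}, and run CRM from $x^0\in U$ with any $\delta$-evaluation. Whenever $d(x^k)\ge\eps_C$, the next iterate exists and $d(x^{k+1})-\eps_C\le q\,(d(x^k)-\eps_C)$. Hence $\inf_kd(x^k)\le\eps_C$.
\item[ii)] There exist $T\in\mathcal P$ in $\re^2$ satisfying {\bf EB}, a $\delta$-evaluation and $x^0\in U$ such that $d(x^k)=\eps_C$ for all $k$.
\end{itemize}
\end{Thm}

\begin{proof}
i) Let $y=P_F(x^k)$. By \eqref{e1} and {\bf EB}, $\Vert\widetilde T(x^k)-y\Vert\le q\,d(x^k)+\delta\le d(x^k)$. Proposition \ref{p3}(ii) gives $d(x^{k+1})\le q\,d(x^k)+\delta$, which is the claim.

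ii) Let $U=\re\times\{0\}$, and let $T$ be the projection onto the line spanned by $(q,\omega)$. Then $F=\{0\}$ and {\bf EB} holds with equality. Put $\widetilde T(z)=(1+\delta/\nr{T(z)})T(z)$ if $T(z)\ne0$, and $\widetilde T(z)=0$ otherwise. If $x\in U$ and $\nr x=\eps_C$, then $\widetilde T(x)\ne x$ and $\Vert\widetilde T(x)\Vert=q\eps_C+\delta=\nr x$. By Proposition \ref{p3}, the next iterate is a point of $U$ different from $x$ and with the same norm. It is therefore $-x$.
\end{proof}

Near the solution, CRM can also be thrown arbitrarily far. In the last example $r(\xi,0)=(\omega^2\xi,-\omega q\xi)$. If $0<|\xi|<\delta/\omega^2$, then $v=(s,-\omega q\xi)$ is an admissible value of $\tilde r(\xi,0)$ for all small $s\ne0$, and the step length $\nr v^2/|s|$ is unbounded.

A safeguard prevents this, and a relaxation removes the factor $1+q$. Given $\gamma\in(0,1]$, let $v^k=\tilde r(x^k)$ and
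\begin{equation}\label{e5}
x^{k+1}=\begin{cases}C(x^k,\gamma v^k)&\text{if }\Vert v^k\Vert\ge6\delta/\omega,\\
P_U(x^k-\gamma v^k)&\text{otherwise.}\end{cases}
\end{equation}

\begin{Thm}\label{t2}
Let $T\in\mathcal N$ satisfy {\bf EB} and let $x^0\in U$. For every $\delta$-evaluation, the sequence \eqref{e5} is well defined, and
$$
d(x^k)\le\frac{\delta}{(1-\gamma/2)\,\omega^2}+\Big(1-\frac{\gamma\omega^2}2\Big)^kd(x^0).
$$
\end{Thm}

\begin{proof}
Write $x=x^k$, $v=v^k$, $y=P_F(x)$ and $s=\nr{r(x)}$. In the first case of \eqref{e5} we have $s\ge5\delta/\omega$. Then \eqref{e1} and {\bf EB} give
$$
2\ip v{x-y}-\nr v^2\ge2s^2-\frac{2\delta s}{\omega}-(s+\delta)^2\ge\Big(2-\frac25-\frac{36}{25}\Big)s^2>0.
$$
Thus $\nr{x-\gamma v-y}\le\nr{x-y}$, and Proposition \ref{p3}(ii) applies. So, in both cases,
$$
d(x^{k+1})\le\nr{x-\gamma v-y}\le\sqrt{1-\gamma(2-\gamma)\omega^2}\;d(x)+\gamma\delta
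\le\big(1-\gamma(1-\gamma/2)\omega^2\big)d(x)+\gamma\delta.
$$
The result follows by iterating this inequality.
\end{proof}

\section{Better accuracy for projections and their convex combinations}\label{s4}

Both methods of this section evaluate $T$ outside $U$. The first one is based on Proposition \ref{p2}. Fix an integer $M\ge2$, put
$$
a=\frac{4(M-1)}{M+1},\qquad\gamma=\frac4{25(M+1)},
$$
and, starting from $x^0\in U$, define
\begin{equation}\label{e6}
G^k=\sum_{j=1}^M\nu_j\,\tilde r\Big(x^k+\frac{2M}{j}\,\tilde r(x^k)\Big),\qquad x^{k+1}=P_U(x^k-\gamma G^k).
\end{equation}
An iteration takes $M+1$ evaluations. It uses neither the individual projections nor their weights.

\begin{Thm}\label{t3}
Let $T\in\mathcal A$ satisfy {\bf EB}, and let $\eps_M=\delta/(a\omega^2)+4\delta$. For every $\delta$-evaluation, the sequence \eqref{e6} satisfies
$$
d(x^k)^2\le\eps_M^2+(1-\gamma a\omega^2)^k\,d(x^0)^2.
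$$
\end{Thm}

\begin{proof}
Write $x=x^k$, $y=P_F(x)$, $d=d(x)$, $s=\nr{r(x)}$, $w=2\tilde r(x)$ and $\theta=M/(M+1)$. We have
$$
4\ip{r(x)}w-\nr w^2=4s^2-4\nr{\tilde r(x)-r(x)}^2\ge4(s^2-\delta^2),
$$
so that Proposition \ref{p2} gives $\ip{G^k}{x-y}\ge4\theta(s^2-\delta^2)-\delta d$. Since $r$ is nonexpansive and $\sum_j\nu_jM/j\le2$, we also have $\Vert G^k\Vert\le s+2\nr w+\delta\le5(s+\delta)$. Hence $\Vert G^k\Vert^2\le50(s^2+\delta^2)$.

The parameters satisfy $4\theta-25\gamma=a$ and $4\theta+25\gamma=4$. Expanding $\Vert x-\gamma G^k-y\Vert^2$ and using {\bf EB}, we obtain
\begin{equation}\label{e7}
d(x^{k+1})^2\le d^2-2\gamma\,(as^2-\delta d-4\delta^2)\le d^2-2\gamma\,(a\omega^2d^2-\delta d-4\delta^2).
\end{equation}
The definition of $\eps_M$ gives $a\omega^2\eps_M\ge\delta$ and $a\omega^2\eps_M^2\ge\delta\eps_M+4\delta^2$. Also, $d-\eps_M\le(d^2-\eps_M^2)/(2\eps_M)$. Therefore
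$$
a\omega^2d^2-\delta d-4\delta^2\ge a\omega^2(d^2-\eps_M^2)-\delta(d-\eps_M)\ge b\,(d^2-\eps_M^2),
$$
where $b=a\omega^2-\delta/(2\eps_M)\in[a\omega^2/2,\,4]$. By \eqref{e7},
$$
d(x^{k+1})^2-\eps_M^2\le(1-2\gamma b)\big(d(x^k)^2-\eps_M^2\big).
$$
Since $0<1-2\gamma b\le1-\gamma a\omega^2$, the result follows.
\end{proof}

For $T=P_K$ we use Dykstra's algorithm \cite{BoD} and average its iterates:
\begin{equation}\label{e8}
w^0=x^0,\qquad u^k=P_U(\widetilde T(w^k)),\qquad w^{k+1}=w^k+u^k-\widetilde T(w^k),\qquad\bar x=\frac1N\sum_{k=0}^{N-1}u^k.
\end{equation}
The proof below follows the interpretation of this algorithm as dual ascent; see \cite{Han}.

\begin{Thm}\label{t4}
Let $T=P_K\in\mathcal P$ and $x^0\in U$. For every $\delta$-evaluation,
$$
\nr{r(\bar x)}^2\le\delta^2+\frac{d(x^0)^2}N.
$$
If {\bf EB} holds, $\beta\in(0,1)$ and $N\ge1/(\beta\omega^2)$, then $j$ runs of \eqref{e8}, each started at the output of the previous one, produce a point $x$ with
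$$
d(x)^2\le\frac{\delta^2}{(1-\beta)\omega^2}+\beta^jd(x^0)^2.
$$
\end{Thm}

\begin{proof}
Place the origin at $x^0$. Then $U$ is a subspace, and all the $w^k$ lie in $V=U^\perp$. Define $\varphi(w)=\min_{z\in K}\{\frac12\nr z^2-\ip wz\}$; the minimum is attained at $P_K(w)$. Clearly $\varphi(0)\ge0$. Taking $z=P_F(0)$, we see that $\varphi\le\frac12d(x^0)^2$ on $V$.

For $z\in K$ and any $w,\mu\in\re^n$, we have
\begin{align*}
\tfrac12\nr z^2-\ip wz&\ge\varphi(w)+\tfrac12\nr{z-P_K(w)}^2,\\
\ip\mu z&\ge\ip\mu{P_K(w)}-\tfrac12\nr\mu^2-\tfrac12\nr{z-P_K(w)}^2.
\end{align*}
Adding these and minimizing over $z$, we get $\varphi(w-\mu)\ge\varphi(w)+\ip\mu{P_K(w)}-\frac12\nr\mu^2$. Let $z^k=P_K(w^k)$ and $e^k=\widetilde T(w^k)-z^k$. The choice $w=w^k$, $\mu=P_V(z^k+e^k)$ gives
$$
2\big(\varphi(w^{k+1})-\varphi(w^k)\big)\ge\Vert P_Vz^k\Vert^2-\Vert P_Ve^k\Vert^2=\Vert u^k-z^k\Vert^2-\Vert e^k\Vert^2,
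$$
because $u^k-z^k=P_Ue^k-P_Vz^k$. Summing, we obtain $\sum_{k<N}\dist(u^k,K)^2\le N\delta^2+d(x^0)^2$. The first claim follows from the convexity of $\dist(\cdot,K)^2$. Under {\bf EB}, it gives $d(\bar x)^2\le\delta^2/\omega^2+\beta\,d(x^0)^2$, and the second claim follows by iteration.
\end{proof}

\section{Lower bounds for arbitrary methods applied to FPP}\label{s5}

In the examples of this section, $U=\re^p\times\{0\}\subset\re^{p+1}$ with $p\ge2$, and $x^0=0$. Points are written as $z=(u,t)$. The examples are indexed by a point $y$ of the sphere $\Sigma=\{y\in\re^p:\nr y=D\}$. We need the standard estimate for spherical caps \cite[Lemma 2.2]{Bal}: if $y$ is uniformly distributed on $\Sigma$, $u\in\re^p$ and $0<\tau<1$, then
\begin{equation}\label{e9}
{\rm Prob}\big(|\ip uy|>\tau D\nr u\big)\le2\exp(-p\tau^2/2).
\end{equation}
The next lemma shows that it is enough to conceal $y$ at the points with $u$ orthogonal to $y$.

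\begin{Lem}\label{l1}
Let $0<\sigma<D$ and $0\le\delta'<\delta$. Let $\bar r$ and $r_y$ $(y\in\Sigma)$ be continuous maps of $\re^{p+1}$ into itself such that
\begin{itemize}
\item[a)] $\nr{r_y(z)-r_{y'}(z)}\le\nr{y-y'}$ for all $z$ and all $y,y'\in\Sigma$;
\item[b)] $\nr{r_y(u,t)-\bar r(u,t)}\le\delta'$ whenever $\ip uy=0$.
\end{itemize}
Suppose that, for every $y\in\Sigma$ and every $\delta$-evaluation of $I-r_y$, a method with $N$ evaluations returns a point within distance $\sigma$ of $(y,0)$ with probability at least $3/4$. Then
$$
N+1\ge\tfrac38\exp(p\tau^2/2),\qquad\text{where}\quad\tau=\frac{\min\{\delta-\delta',\,D-\sigma\}}{2D}.
$$
\end{Lem}

\begin{proof}
Say that $z=(u,t)$ \emph{misses} $y$ if $|\ip uy|\le\tau D\nr u$. In that case, the orthogonal projection $y_u$ of $y$ onto the span of $u$ has norm at most $\tau D$, and so
\begin{equation}\label{e10}
\nr{z-(y,0)}\ge\nr{y-y_u}\ge(1-\tau)D>\sigma.
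\end{equation}
Moreover, the point $y'=D(y-y_u)/\nr{y-y_u}\in\Sigma$ is orthogonal to $u$, and $\nr{y-y'}\le2\nr{y_u}\le2\tau D$. By (a) and (b),
\begin{equation}\label{e11}
\nr{r_y(z)-\bar r(z)}\le2\tau D+\delta'\le\delta.
\end{equation}
Define $\tilde r_y(z)=\bar r(z)$ if $z$ misses $y$, and $\tilde r_y(z)=r_y(z)$ otherwise. By \eqref{e11}, $I-\tilde r_y$ is a $\delta$-evaluation of $I-r_y$.

Fix the random seed, and run the method with the answers given by $I-\bar r$. This produces $N$ evaluation points and an output, none of which depends on $y$. If all $N+1$ points miss $y$, then by induction the run with $I-\tilde r_y$ is the same, and it fails by \eqref{e10}. Now take $y$ uniformly distributed on $\Sigma$ and independent of the seed. By \eqref{e9}, the probability of success is at most $2(N+1)\exp(-p\tau^2/2)$. By hypothesis, it is at least $3/4$.
\end{proof}

For a single projection, evaluations outside $U$ give away the position of the set, as Theorem \ref{t4} shows. For an average, we displace two sets in opposite directions, so that the dependence on $y$ nearly cancels at all points with $u$ orthogonal to $y$, however far from $U$. This is suggested by the exact cancellation that occurs for orthogonal translates of a set in \cite[Proposition 2.7]{ABIS} and \cite[Section 4]{BBW}. Distinct translates of that kind are disjoint, whereas our sets must meet.

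\begin{Thm}\label{t5}
Consider any of the following families $\mathcal C$ and levels $L$:
\begin{itemize}
\item[i)] $\mathcal C=\mathcal N$ and $L=\delta/\omega^2$;
\item[ii)] $\omega<1/2$, $\mathcal C$ consists of the operators $\frac12(P_A+P_B)$ with $A\subset B$ translates of one circular cone, and $L=\delta/(4\omega^2)$;
\item[iii)] $\omega\le1/20$, $\mathcal C$ consists of the operators $\frac12(P_A+P_B)$ with $A,B$ balls of equal radius having a common interior point in $U$, and $L=\delta/(64\omega^2)$.
\end{itemize}
Let $0<\eps<L\le R$. If a method with $N$ evaluations reaches accuracy $\eps$ on $\mathcal C$, then
$$
N+1\ge\frac38\exp\Big(\frac{\omega^4(1-\eps/L)^2}{32}\,p\Big).
$$
\end{Thm}

\begin{proof}
In each case we construct operators $I-r_y\in\mathcal C$ to which Lemma \ref{l1} applies.

\medskip
i) Let $D=(\eps+L)/2$ and $\sigma=\eps$. Define
$$
r_y(u,t)=\Big(\omega^2(u-y),\ \omega q\nr{u-y}+\frac t2\Big),\qquad
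\bar r(u,t)=\Big(\omega^2u,\ \omega q\sqrt{\nr u^2+D^2}+\frac t2\Big).
$$
Since $\omega^4+\omega^2q^2=\omega^2$, Proposition \ref{p1} gives $I-r_y\in\mathcal N$. The same identity gives (a), and also $\nr{r_y(u,0)}=\omega\nr{u-y}$. Hence $F=\{(y,0)\}$ and {\bf EB} holds. If $\ip uy=0$, then $r_y(u,t)-\bar r(u,t)=(-\omega^2y,0)$. So (b) holds with $\delta'=\omega^2D$.

\medskip
ii) Let again $D=(\eps+L)/2$ and $\sigma=\eps$. Put $s=2\omega$, $c=\sqrt{1-s^2}$, $H=2sD/c$, and
$$
K=\{(u,t):s\nr u\le ct\},\qquad A=K+(y,0),\qquad B=K-(y,H).
$$
Write $r_S=I-P_S$ for a closed convex set $S$, and let
$$
r_y(u,t)=\tfrac12(r_A+r_B)(u,t)=\tfrac12\big(r_K(u-y,t)+r_K(u+y,t+H)\big).
$$
Condition (a) holds because $r_K$ is nonexpansive. Since $(2y,H)\in K$, we have $A\subset B$, and so $F=A\cap U=\{(y,0)\}$.

Let $z=(u,0)$. Since $P_A(z)\in B$, we have $\ip{r_B(z)}{r_A(z)}\ge\nr{r_B(z)}^2\ge0$. Therefore
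$$
\nr{r_y(z)}\ge\tfrac12\dist(z,A)=\tfrac s2\nr{u-y}=\omega\,d(z),
$$
which is {\bf EB}.

We turn to (b). Let $\rho=\nr u>0$. The residual $r_K(u,t)$ equals $0$ if $s\rho\le ct$, equals $(u,t)$ if $c\rho+st\le0$, and equals $(s\rho-ct)(su/\rho,-c)$ otherwise. Thus
$$
r_K(u,t)=\big(m(\rho,t)\,u,\ h(\rho,t)\big),\qquad m(\rho,t)=\min\Big\{1,\max\Big\{0,\ s^2-\frac{sct}\rho\Big\}\Big\},
$$
for a continuous function $h$. Now let $(u,t)$ be arbitrary, put $\rho=\sqrt{\nr u^2+D^2}$, and define
$$
\bar r(u,t)=\tfrac12\Big(\big(m(\rho,t)+m(\rho,t+H)\big)u,\ \ h(\rho,t)+h(\rho,t+H)\Big).
$$
If $\ip uy=0$, then $\nr{u\pm y}=\rho$, so that
$$
r_y(u,t)-\bar r(u,t)=\tfrac12\big(m(\rho,t+H)-m(\rho,t)\big)(y,0).
$$
Since $|m(\rho,t+H)-m(\rho,t)|\le scH/\rho\le2s^2$, condition (b) holds with $\delta'=s^2D=4\omega^2D$.

\medskip
iii) Let $D=\eps+L$ and $\sigma=\eps+D/2$. Put
$$
\rho=\frac D{4\omega}\ge5D,\qquad H=\sqrt{\rho^2-D^2/4},\qquad H'=\sqrt{\rho^2-25D^2/4}.
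$$
Then $H\ge H'\ge3\rho/4$, and $H-H'=6D^2/(H+H')\le4D^2/\rho$. Let $A$ and $B$ be the balls of radius $\rho$ centered at $c_A=(y,H)$ and $c_B=(-y,H')$. Both contain $(y,0)$ in their interior. With $m(\xi)=1-\rho/\max\{\rho,\xi\}$, the residual of $\frac12(P_A+P_B)$ is
\begin{equation}\label{e12}
r_y(z)=\tfrac12\,m(\nr{z-c_A})\,(z-c_A)+\tfrac12\,m(\nr{z-c_B})\,(z-c_B).
\end{equation}
Condition (a) holds as in (ii). The sets $A\cap U$ and $B\cap U$ are given by $\nr{u-y}\le D/2$ and $\nr{u+y}\le5D/2$, so that $F=A\cap U$.

For $z=(u,0)$ we have $\ip{z-c_A}{z-c_B}=\nr u^2-D^2+HH'\ge0$, and hence $\nr{r_y(z)}\ge\frac12\dist(z,A)$. The convex function $\xi\mapsto\sqrt{\xi^2+H^2}-\rho$ vanishes at $\xi=D/2$ with derivative $2\omega$. Taking $\xi=\nr{u-y}$, we get $\dist(z,A)\ge2\omega\,d(z)$. This proves {\bf EB}.

If $\ip uy=0$, the two distances in \eqref{e12} are
$$
\sqrt{\nr u^2+D^2+(t-H)^2}\qquad\text{and}\qquad\sqrt{\nr u^2+D^2+(t-H')^2}.
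$$
These numbers do not depend on $y$, and they differ by at most $H-H'$. Let $m_A,m_B$ be the values of $m$ at them, and define $\bar r(u,t)=\frac12m_A(u,t-H)+\frac12m_B(u,t-H')$. Since $m$ has Lipschitz constant $1/\rho$, for $\ip uy=0$ we get
$$
\nr{r_y(u,t)-\bar r(u,t)}=\frac D2|m_A-m_B|\le\frac{2D^3}{\rho^2}=32\omega^2D.
$$
So (b) holds with $\delta'=32\omega^2D$.

\medskip
In all three cases $d(x^0)\le L\le R$, and any point within distance $\eps$ of $F$ is within distance $\sigma$ of $(y,0)$. Furthermore,
$$
D-\sigma=\frac{L-\eps}2,\qquad\delta-\delta'=\frac\delta L\cdot\frac{L-\eps}2,\qquad\frac\delta L<1,\qquad\frac\delta D\ge\omega^2.
$$
Hence Lemma \ref{l1} applies with $\tau=\delta(1-\eps/L)/(4D)\ge\omega^2(1-\eps/L)/4$.
\end{proof}

We now put the upper and lower bounds together.

\begin{Thm}\label{t6}
The relations \eqref{main} hold for all $\delta>0$ and $\omega\in(0,1)$. Moreover, let $\eta>0$, and let $\eps\le R$ be at least $1+\eta$ times the upper bound given in \eqref{main} for one of the three families. Then a deterministic method reaches accuracy $\eps$ on that family with at most $c_\eta\,\omega^{-2}(1+\log(R/\eps))$ evaluations, where $c_\eta$ depends only on $\eta$.
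\end{Thm}

\begin{proof}
The second statement follows from Theorems \ref{t4}, \ref{t3} and \ref{t2}, respectively. Choose $\beta$, $M$ or $\gamma$, depending only on $\eta$, so that the limiting distance in that theorem is at most $1+\eta/2$ times the bound in \eqref{main}. The remaining term decreases by a fixed factor every $O(\omega^{-2})$ evaluations. This also proves the upper bounds in \eqref{main}.

The lower bound for $\mathcal N$ follows from Theorem \ref{t5}(i), and the one for $\mathcal A$ with $\omega<1/2$ from Theorem \ref{t5}(ii).

For $\mathcal P$, let $U=\re\times\{0\}$, let $K$ be the line spanned by $(q,\omega)$, and let $K_\pm=K\pm(\delta/\omega,0)$. Both $P_{K_+}$ and $P_{K_-}$ satisfy {\bf EB}, and their solutions are $\pm(\delta/\omega,0)$. Each differs from $P_K$ by a constant vector of norm $\delta$, so that $P_K$ is a $\delta$-evaluation of both. If $\eps<\delta/\omega$, no point is within distance $\eps$ of both solutions. So, with $x^0=0$ and $R=\delta/\omega$, every method fails with probability at least $1/2$ on one of the two instances.

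Finally, if $\omega\ge1/2$, then $\eps^*(\mathcal A)\ge\eps^*(\mathcal P)=\delta/\omega\ge\delta/(4\omega^2)$.
\end{proof}

\section{The number of evaluations below the threshold}\label{s6}

The bound of Theorem \ref{t5} is significant only when $p$ is large compared with $\omega^{-4}$. For $\mathcal N$, and accuracies well below the threshold, we now give a bound which is significant in every dimension, together with an upper bound of the same form. We first record a property of MAP which does not require {\bf EB}.

\begin{proposition}\label{p4}
Let $T\in\mathcal N$, $x^0\in U$ and $d(x^0)\le\ell$. Let $x^{k+1}=P_U(\widetilde T(x^k))$, where $\widetilde T$ is a $\delta$-evaluation. Then $\Vert r(x^k)\Vert\le2\sqrt{\delta\ell}$ for some $k\le\ell/\delta$.
\end{proposition}

\begin{proof}
If $d(x^k)\le\ell$ and $\Vert r(x^k)\Vert^2>4\delta\ell$, then \eqref{e1} gives
$$
d(x^{k+1})\le\sqrt{d(x^k)^2-\Vert r(x^k)\Vert^2}+\delta\le d(x^k)-\frac{\Vert r(x^k)\Vert^2}{2\ell}+\delta<d(x^k)-\delta.
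$$
Since $d\ge0$, this cannot happen for all $k\le\ell/\delta$.
\end{proof}

The lower bound below uses the volume argument which is classical in global optimization \cite{NeY}. The point is that it can be carried out within $\mathcal N$ and under {\bf EB}.

\begin{Thm}\label{t7}
Let $p\ge1$, $4\delta/\omega\le\eps\le\delta/\omega^2$ and $R\ge2\eps$. Put $\kappa=\delta/(\omega^2\eps)$.
\begin{itemize}
\item[i)] A deterministic method reaches accuracy $\eps$ on $\mathcal N$ with at most
$$
\lceil2\omega^{-2}\log(R/\eps)\rceil+4\omega^{-2}(67\kappa)^p
$$
evaluations.
\item[ii)] If $\kappa\ge32$ and $U$ is a hyperplane, every method which reaches accuracy $\eps$ on $\mathcal N$ uses at least $\frac14(\kappa/32)^p$ evaluations.
\end{itemize}
\end{Thm}

\begin{proof}
i) By Theorem \ref{t2} with $\gamma=1$, the first $\lceil2\omega^{-2}\log(R/\eps)\rceil$ evaluations give a point $x\in U$ with $d(x)\le2\delta/\omega^2+\eps\le3\kappa\eps$. Let $J$ be the least integer with $2^J\ge3\kappa$. For $j=J-1,\dots,0$, we put $E=2^j\eps$ and pass from a point $x\in U$ with $d(x)\le2E$ to a point $x'\in U$ with $d(x')\le E$, as follows.

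Let $\ell=\omega^2E^2/(16\delta)$. The ball of $U$ with center $x$ and radius $2E$ has an $\ell$-net whose cardinality is at most
$$
(1+4E/\ell)^p=(1+64\kappa2^{-j})^p\le(67\kappa2^{-j})^p.
$$
From each point of the net, run MAP for $\lfloor\ell/\delta\rfloor+1$ evaluations. This number is at most $2\omega^{-2}$, because $E<3\delta/\omega^2$. Among all the points evaluated in these runs, let $x'$ minimize $\nr{\tilde r}$.

Some point of the net is within distance $\ell$ of $F$. By Proposition \ref{p4},
$$
\nr{r(x')}\le2\sqrt{\delta\ell}+2\delta=\omega E/2+2\delta\le\omega E,
$$
and {\bf EB} gives $d(x')\le E$. Summing the costs over $j$ proves the claim.

\medskip
ii) Take coordinates with $U=\re^p\times\{0\}$ and $x^0=0$. Put
$$
D=2\eps,\qquad\ell=\frac{32D}\kappa\le D,\qquad a=\frac\delta\ell=\frac{16\omega^2D^2}{\ell^2},\qquad b=4\omega^2.
$$
Since $\omega\kappa\le1/4$ and $\kappa\ge32$, we have $a=(\omega\kappa)^2/64\le1/4$ and $b\le1/4$. For $y\in\re^p$ with $\nr y\le D$, let $Q(u)$ be the projection of $u-y$ onto the ball of radius $\ell$ centered at $0$. Let $W(u)$ be $u$ minus its projection onto the ball of radius $D$ centered at $0$. Both $Q$ and $W$ are firmly nonexpansive. Define
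$$
g=aQ+bW,\qquad h=\Big(\frac a2\nr Q^2+\frac b2\nr W^2\Big)^{1/2}.
$$
With $S=a\nr{\Delta Q}^2+b\nr{\Delta W}^2$, we have
$$
\nr{\Delta g}^2\le(a+b)S\le S/2,\qquad(\Delta h)^2\le S/2,\qquad S\le\ip{\Delta g}{\Delta u}.
$$
By Proposition \ref{p1}, $r_y(u,t)=(g(u),h(u)+t/2)$ is the residual of an operator in $\mathcal N$. It vanishes at $(y,0)$. Considering separately the cases $\nr{u-y}\le\ell$ and $\nr{u-y}>\ell$, we find that
$$
\nr{u-y}\le\frac{2D}\ell\nr{Q(u)}+\nr{W(u)}\le\frac{h(u)}\omega.
$$
Hence $F=\{(y,0)\}$, {\bf EB} holds, and $d(x^0)\le R$.

If $\nr{u-y}\ge\ell$, then $\nr{Q(u)}=\ell$. In that case $r_y(u,t)$ is at distance $a\ell=\delta$ from
$$
\bar r(u,t)=\Big(bW(u),\ \Big(\frac a2\,\ell^2+\frac b2\nr{W(u)}^2\Big)^{1/2}+\frac t2\Big),
$$
which does not depend on $y$. Let $\tilde r_y$ equal $\bar r$ at these points and $r_y$ elsewhere.

Take $y$ uniformly distributed in the ball of radius $D$ centered at $0$. As in Lemma \ref{l1}, fix the seed and consider the run with the answers given by $I-\bar r$. Each of its $N$ evaluation points satisfies $\nr{u-y}<\ell$ with probability at most $(\ell/D)^p$. Its output is within distance $\eps$ of $(y,0)$ with probability at most $2^{-p}$. If none of these events occurs, the run with $I-\tilde r_y$ is the same and fails. Therefore $3/4\le N(32/\kappa)^p+1/2$.
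\end{proof}

Our examples also limit what can be obtained without {\bf EB}, when the quality of a point is measured by its residual.

\begin{Cor}\label{c1}
Let $0<\delta<R$. Assume that $d(x^0)\le R$, but not {\bf EB}, and consider methods which return $x\in U$ with $\nr{r(x)}\le\zeta$ with probability at least $3/4$, for every $\delta$-evaluation. A number of evaluations independent of the dimension suffices on $\mathcal P$ if $\zeta>\delta$, and on $\mathcal N$ if $\zeta\ge2\sqrt{\delta R}+2\delta$. If $0<\zeta<\sqrt{\delta R}$ and $U$ is a hyperplane, the number of evaluations needed on $\mathcal N$ grows at least exponentially with $p$.
\end{Cor}

\begin{proof}
The upper bounds follow from Theorem \ref{t4}, and from Proposition \ref{p4} on returning the iterate with least $\nr{\tilde r}$. For the lower bound, apply Theorem \ref{t5}(i) with $\omega=\sqrt{\delta/R}$, so that $L=R$. On those instances, a residual at most $\zeta$ implies $d(x)\le\zeta/\omega<L$.
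\end{proof}

We have not closed the additive gap $4\delta$ in the value of $\eps^*(\mathcal A)$. We also do not know the correct dependence on $\omega$ of the exponent in Theorem \ref{t5}(ii).

\end{document}
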